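\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\bm{c}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rd}{\mathcal{R}^{\downarrow}}
\let\emptyset\varnothing

\title{On Choice over Pivots in Two-Stage Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freer and Nosratabadi (2024) study two-stage models of choice that obey two principles, choice over pivots and standard transitive closure. Their main theorem says that, in such a model, an alternative can be revealed preferred to another only if it is involved in a violation of the weak axiom. We give a two-paragraph proof for any finite set of alternatives and any rationalizable data set, complete or not. Instead of locating a violation case by case, it erases one alternative from the menus and observes that the data still form a choice function. As in the original proof, pivots are determined by the data alone. We show by example that the statement is false if pivots are computed within the model, and that the transitive rational shortlist method does not obey standard transitive closure.
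\end{abstract}

\section{Introduction}

A theory of bounded rationality explains more behavior than preference maximization does, and it usually pays for this by revealing less about preferences. Two-stage models are a leading example. Their decision maker (DM) chooses the best item on a shortlist that the observer cannot see, so a rejected item may be inferior or may never have been considered.

\citet{FN24}, henceforth FN, trace this loss to two principles. \emph{Choice over pivots} (\textbf{CoP}) says that the data can force an alternative $x$ above others only if $x$ is chosen over a pivot, an alternative whose removal changes some choice. \emph{Standard transitive closure} (\textbf{STC}) says that menus without $x$ cannot supply the first restriction of this kind. Their main result, Theorem~1, is that under both principles $x$ is revealed preferred to nothing unless it is involved in a violation of the weak axiom of revealed preference (WARP).

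We give a simpler proof. Keep only the menus that offer $x$, and suppose that $x$ is chosen over $p$. If $x$ is not involved in a violation, then no menu containing $p$ is part of one. So $p$ can be erased from every menu without creating a conflict among the observed choices. A DM who never notices $p$ could have produced the data, and therefore $p$ is not a pivot.

FN's proof, the only earlier one we know, is itself short, and we keep its first step, the use of \textbf{STC}. That proof sets aside the case in which $x$ is never chosen, divides the data into three parts, asserts that a pivot is witnessed by two observed nested menus, and builds a violation in each of two cases. Ours needs no preliminary case and no three-way division. The comparisons of menus behind FN's two cases become a single sentence. We also make no assertion about which menus are observed, because the erasure works directly with the definition of a pivot.

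One point of interpretation matters. FN define pivots by quantifying over all rationalizations of the data, without saying whether these must belong to the model under study. Their proof reads pivots off the data alone. We prove the theorem under that reading, with no added hypothesis. Under the other reading the statement is false, as Remark~\ref{rem:relative} shows.

The models that motivate the theorem come from \citet{MM07}, \citet{AK11}, \citet{MNO12} and \citet{LMNO17}. \citet{DR21} and \citet{IS22} test such models on incomplete data, and the former stress that a rationalization must extend to unobserved menus. The ingredients of our construction are familiar. That removing an unnoticed alternative changes nothing is the defining idea of \citet{MNO12}. FN suggest informally, in their Section~3.1, that non-pivots can be left out of consideration. Shortlists that contain only the chosen item appear in FN and in \citet{FN22}. Our contribution is to combine these into a direct proof.

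Section~2 fixes notation and Section~3 states the theorems. Section~4 illustrates the argument and its limits, and Section~5 closes. The proofs are collected in the Appendix.

\section{Definitions}

The framework is that of FN. Alternatives form a finite set $X$, and we write $B-p$ for $B\setminus\{p\}$. A \textbf{data set} $D=(\gB,\C)$ consists of a possibly empty collection $\gB$ of \textbf{observed} problems $B\subseteq X$, each with $|B|\ge2$, and a choice $\C(B)\in B$ from each. We say that $x$ is \textbf{chosen over} $p$ if $\C(Q)=x$ and $p\in Q-x$ for some $Q\in\gB$.

\paragraph{Two-Stage Models}
A \textbf{filter} $F$ assigns a non-empty shortlist $F(B)\subseteq B$ to each non-empty $B\subseteq X$. A \textbf{preference} $\succ$ is a strict linear order on $X$. Together they generate the choice $\C_{F,\succ}(B)$, the $\succ$-best element of $F(B)$.

\begin{defn}
A pair $(F,\succ)$ \textbf{rationalizes} $D$ if $\C_{F,\succ}$ agrees with $\C$ on $\gB$. A \textbf{two-stage model} is a set $\cF$ of filters. A data set is \textbf{rationalizable} with $\cF$ if some pair with $F\in\cF$ rationalizes it.
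\end{defn}

\paragraph{Revealed Preferences}
Fix a model $\cF$. From now on, data sets are rationalizable with $\cF$, a property that survives the deletion of observations. Write $x\succ^*y$ if $x\succ y$ in every rationalization of $D$ with $F\in\cF$, and let $L(x|D)=\{y:x\succ^*y\}$.

Data can also impose disjunctive restrictions, such as ``$x\succ y$ or $x\succ z$.'' FN write $\Rd(x|D)$ for the set of all restrictions on the lower contour set of $x$, and describe this set through examples. The theorems below hold however it is formalized, provided that, as in FN,
\[
\Rd(x|D)=\emptyset \quad\Longrightarrow\quad L(x|D)=\emptyset .
\]
When we check particular models in Section~4, we use the test from FN's Appendix~A.3: $x$ is unrestricted when some rationalization within the model ranks it last.

\section{Welfare Irrelevance}

Two observed problems $S,T$ form a \textbf{WARP violation} if $\C(S)\neq\C(T)$ and both choices lie in $S\cap T$. An alternative $x$ is
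\begin{enumerate}
\item[i.] \textbf{involved} in this violation if $x\in S\cap T$ and $x$ is chosen, in some observed problem, over an element of $S\cup T$;
\item[ii.] \textbf{directly involved} in it if $x$ is $\C(S)$ or $\C(T)$.
\end{enumerate}
These are the conditions in FN's Theorems~1 and~2, respectively.

\begin{defn}\label{def:pivot}
An alternative $p$ is a \textbf{pivot} in $D$ if there is a set $S\ni p$ with $|S|\ge2$, observed or not, such that $\C_{F,\succ}(S)\neq\C_{F,\succ}(S-p)$ for every pair $(F,\succ)$ that rationalizes $D$. Here $F$ ranges over all filters.
\end{defn}

Clearly $p$ is a pivot if it is chosen somewhere, or if $S$ and $S-p$ are both observed and have different choices. These are FN's Type~1 and Type~2 pivots, the two kinds that their proof considers. The last step of our proof shows that there are no others.

\subsection{Choice over Pivots}

The two principles are conditions on $\cF$, required for all data sets and all $x$.

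\medskip\noindent\textbf{Choice over Pivots (CoP).}
\emph{$\Rd(x|D)=\emptyset$ unless $x$ is chosen in $D$ over a pivot in $D$.}\footnote{The pivot must differ from $x$. FN's formula leaves this implicit. Without it, rational choice would satisfy \textbf{CoP}, contrary to their text.}

\medskip\noindent\textbf{Standard Transitive Closure (STC).}
\emph{If $\Rd(x|D_1)=\emptyset$ and no problem of $D_2$ contains $x$, then $\Rd(x|D_1\cup D_2)=\emptyset$.}

\begin{thm}[FN, Theorem 1]\label{thm:cop}
Let $\cF$ satisfy \textbf{CoP}, with pivots as in Definition~\ref{def:pivot}, and \textbf{STC}. Let $D$ be rationalizable with $\cF$. If $x$ is involved in no WARP violation of $D$, then $\Rd(x|D)=\emptyset$, and hence $L(x|D)=\emptyset$.
\end{thm}

The proof exhibits one filter that ignores $p$ in all problems at once. It therefore also covers the variant of Definition~\ref{def:pivot} in which $S$ may depend on the rationalization. Applying the theorem to every $x$ gives the following statement, which contains FN's Corollaries~1 and~2.

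\begin{cor}
For $\cF$ and $D$ as in Theorem~\ref{thm:cop}, if $D$ has no WARP violation, then $\succ^*$ is empty.
\end{cor}

\subsection{Choice over Choice}

FN also study a stronger principle that does not mention pivots.

\medskip\noindent\textbf{Choice over Choice (CoC).}
\emph{$\Rd(x|D)=\emptyset$ unless $x$ is chosen in $D$ over an alternative that is itself chosen somewhere in $D$.}

\begin{thm}[FN, Theorem 2]\label{thm:coc}
Let $\cF$ satisfy \textbf{CoC} and \textbf{STC}, and let $D$ be rationalizable with $\cF$. If $x$ is directly involved in no WARP violation of $D$, then $\Rd(x|D)=\emptyset$, and hence $L(x|D)=\emptyset$.
\end{thm}

No erasure is needed here. We include FN's argument, in condensed form, for completeness.

\section{Illustration}

\subsection{Erasing an Alternative}

Consider the observations
\[
\C\{x,p\}=x,\qquad \C\{x,p,a\}=a,\qquad \C\{p,a\}=p .
\]
The alternative $p$ is a pivot and $x$ is chosen over it, so \textbf{CoP} alone says nothing about $x$. The only WARP violation is formed by the last two problems, and $x$ is not involved in it. By \textbf{STC} we may drop the third observation. Erasing $p$ from the other two leaves $x$ as the choice from $\{x\}$ and $a$ as the choice from $\{x,a\}$. A DM who ignores $p$ can make these choices, so $p$ is not a pivot in the smaller data set, and \textbf{CoP} now applies.

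\subsection{Limits of the Hypotheses}

Call $p$ an \textbf{$\cF$-pivot} if it meets Definition~\ref{def:pivot} with $F$ ranging over $\cF$ only. A narrow model can then create pivots for which the data give no evidence.

\begin{remark}\label{rem:relative}
Theorem~\ref{thm:cop} is false if pivots are replaced by $\cF$-pivots in \textbf{CoP}. There is a counterexample with four alternatives and one observation.
\end{remark}

The hypotheses also need care in applications. In the transitive rational shortlist method (TRSM) of \citet{AK11}, $F(B)$ is the set of maximal elements of $B$ under a strict partial order $\succ_0$. FN's Remark~1 lists this model among those satisfying \textbf{STC}. On incomplete data it does not.

\begin{remark}\label{rem:trsm}
On four alternatives, TRSM violates \textbf{STC}, and it can reveal $x\succ^*a$ although $x$ is involved in no WARP violation.
\end{remark}

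Neither remark is used in the proofs of the theorems.

\section{Conclusion}

When pivots are determined by the data, FN's main theorem rests on one observation. Among the problems that offer an uninvolved alternative $x$, any one alternative that $x$ is chosen over can be erased. \textbf{STC} lets the observer confine attention to those problems, and \textbf{CoP} then leaves the lower contour set of $x$ unrestricted. The theorem does not extend to pivots computed within the model.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:cop}}

By \textbf{STC} we may assume that every observed problem contains $x$. Let $\C(Q)=x$ and $p\in Q-x$. By \textbf{CoP} it suffices to show that any such $p$ is not a pivot.

Since $x$ is not involved, no observed $S\ni p$ is part of a WARP violation. Comparing $S$ with $Q$ gives $\C(S)\neq p$, and comparing $S$ with $S-p$, if observed, then gives $\C(S)=\C(S-p)$. Hence
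\[
g(B-p)=\C(B)\qquad(B\in\gB)
\]
is a well-defined choice function. Extend it arbitrarily to a choice function on all non-empty subsets of $X-p$, and put $F(B)=\{g(B-p)\}$ for $B\neq\{p\}$. With any preference, this filter rationalizes the data and never reacts to the removal of $p$. So $p$ is not a pivot. \qed

\subsection{Proof of Theorem \ref{thm:coc}}

By \textbf{STC}, assume again that every observed problem contains $x$. If $\C(Q)=x$ and $\C(S)\in Q-x$, then $Q,S$ form a WARP violation in which $x$ is directly involved. So $x$ is chosen over no chosen alternative, and \textbf{CoC} applies. \qed

\subsection{Proof of Remarks \ref{rem:relative} and \ref{rem:trsm}}

\paragraph{Remark \ref{rem:relative}.}
Let $X=\{x,y,z,w\}$ and $\cF=\{F\}$, where $F(B)=B\cap\{x,y\}$ whenever this set is non-empty, and $F(\{z,w\})=\{z\}$. Under every preference, $x$ is chosen from $\{x,z,w\}$, $y$ from $\{y,z,w\}$, and $z$ from $\{z,w\}$. Thus $x$ and $y$ are $\cF$-pivots in every rationalizable data set.

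A problem containing both $x$ and $y$ has shortlist $\{x,y\}$, and every other problem has a singleton shortlist. So the data can restrict preferences only by fixing the order of $x$ and $y$. Consequently $z$ and $w$ are never restricted, $x$ is restricted exactly when it is chosen over $y$, and $y$ exactly when it is chosen over $x$. A restricted alternative is therefore chosen over an $\cF$-pivot, which is the modified \textbf{CoP}. Whether an alternative is restricted depends only on the problems containing it, which gives \textbf{STC}.

Yet the single observation $\C\{x,y\}=x$ has no WARP violation and yields $x\succ^*y$. \qed

\paragraph{Remark \ref{rem:trsm}.}
On $X=\{x,a,b,d\}$, take
\[
\C\{x,a\}=x,\qquad \C\{x,b\}=b,\qquad \C\{b,d\}=b,\qquad \C\{a,b,d\}=d .
\]
These data are rationalized by ${\succ_0}=\{(a,b)\}$ and $b\succ d\succ x\succ a$. Their only WARP violation consists of the last two problems, neither of which contains $x$.

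Now take any TRSM rationalization. As $d$ survives the first stage in $\{a,b,d\}$, it survives in $\{b,d\}$, so $b\succ d$. Hence $b$ is eliminated in $\{a,b,d\}$. Since $b$ survives in $\{b,d\}$, this forces $a\succ_0b$. Since $b$ survives in $\{x,b\}$, we have $x\not\succ_0b$, and transitivity gives $x\not\succ_0a$. So $a$ survives in $\{x,a\}$, and $x\succ a$. This proves $x\succ^*a$.

The first two observations alone are rationalized by the linear order $b\succ_0x\succ_0a\succ_0d$ together with any preference, so they leave $x$ unrestricted. Adding the two problems without $x$ creates a restriction, which violates \textbf{STC}. \qed

\end{document}
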